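# Sharp conditions for convergence of Loopy Belief Propagation with higher-order factors

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral radius condition of Mooij and Kappen for convergence of Loopy Belief Propagation charges a factor on $k$ variables for $k-1$ inputs. We prove a stronger theorem, for arbitrary positive factors and finite alphabets, in which $k-1$ is replaced by a quantity of order $\sqrt k$. The constant is best possible for every $k$. When each variable takes part in at most $d$ interactions, we determine the critical interaction strength up to a factor $d/(d-1)$, and our condition is asymptotically exact whenever $d$ or $k$ tends to infinity.

## 1 Introduction

Loopy Belief Propagation (LBP), or the Sum-Product algorithm, estimates the marginals of a graphical model by passing messages along the edges of its factor graph. In many applications, among them decoding, constraint satisfaction and image labelling, a single factor couples many variables.

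On a graph with cycles the messages may oscillate, or their limit may depend on the initialization. Most guarantees against this concern pairwise interactions [3, 4, 5]. The main exception is the spectral radius condition of Mooij and Kappen [1, 2], which applies to any factor graph. Suppose that every variable lies in $d$ factors, each on $k$ variables, and that all interaction strengths in their sense equal $t$. The condition then reads $(d-1)(k-1)t<1$. For $k=2$ this threshold is optimal.

We show that for $k\ge3$ the threshold can be raised, by a factor that grows like $\sqrt k$, without any further information about the factors. The reason is that the inputs of a factor cannot all have their worst-case influence at once. Our main result, Theorem 4.1, contains the spectral radius condition. It implies, for instance, that LBP converges to a unique fixed point if

$$\sum_{I\ni j}c_{|I|-1}\,N(\psi^I)<1\qquad\text{for every variable }j.$$

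Here $N(\psi^I)$ is the strength of the factor $\psi^I$, and the $c_n\sim\sqrt{2n/\pi}$ are explicit constants. Thus $d\,c_{k-1}t<1$ suffices in the example above. Conversely, whenever $(d-1)c_{k-1}t>1$ we construct such a model with several fixed points. For fixed $d$ and large $k$ we close the remaining gap asymptotically (Theorem 5.1).

## 2 Background

### 2.1 Factor graphs and LBP

We use the notation of [1]. The variables $x_i$, for $i$ in a finite set $V$, take values in finite sets $\mathcal X_i$ with at least two elements. Their joint distribution is proportional to $\prod_{I\in\mathcal I}\psi^I(x_I)$, where $\mathcal I$ is a family of subsets of $V$ and each factor $\psi^I$ is strictly positive. Factors with $|I|=1$ are called *local evidence*. We put $N_j:=\{I\in\mathcal I:j\in I\}$.

Let $\lambda^{I\to i}\in\mathbb R^{\mathcal X_i}$ be the logarithm of the message from $I$ to $i\in I$. The parallel LBP update is

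$$f(\lambda)^{I\to i}(x_i):=\log\sum_{x_{I\setminus i}}\psi^I(x_I)\exp\Big(\sum_{j\in I\setminus i}\ \sum_{J\in N_j\setminus I}\lambda^{J\to j}(x_j)\Big).\tag{1}$$

Log-messages that differ by a constant are identified, and $f$ respects this identification. Fixed points and convergence are understood in this sense. To any $\lambda$ we associate the beliefs

$$b_I(x_I)\propto\psi^I(x_I)\exp\Big(\sum_{j\in I}\ \sum_{J\in N_j\setminus I}\lambda^{J\to j}(x_j)\Big).$$

### 2.2 Strengths and the spectral radius condition

Let $\psi$ be a positive function of $x_I$. For distinct $i,j\in I$, the strength introduced in [1] is

$$N(\psi,i,j):=\max\ \tanh\Big(\frac14\log\frac{\psi(\alpha,u)\,\psi(\alpha',u')}{\psi(\alpha',u)\,\psi(\alpha,u')}\Big).$$

The maximum runs over values $\alpha\ne\alpha'$ of $x_i$ and values $u,u'$ of $x_{I\setminus i}$ with $u_j\neq u'_j$. Theorem 4.2 of [1] states that LBP converges to a unique fixed point from all initial messages if the matrix

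$$A^{\rm MK}_{I\to i,J\to j}:=\mathbf 1_{N_j\setminus I}(J)\,\mathbf 1_{I\setminus i}(j)\,N(\psi^I,i,j)\tag{2}$$

has spectral radius $\rho(A^{\rm MK})<1$.

We write $N(\psi,i):=\max_jN(\psi,i,j)$ and $N(\psi):=\max_iN(\psi,i)$. Both are zero if $|I|=1$. For $t\in[0,1)$ put

$$K=K(t):=\Big(\frac{1+t}{1-t}\Big)^2,\qquad\text{so that}\qquad t=\tanh\big(\tfrac14\log K\big).$$

Distinct configurations differ in some coordinate. Hence $N(\psi,i)\le t$ is equivalent to

$$\psi(\alpha,u)\,\psi(\alpha',u')\le K\,\psi(\alpha',u)\,\psi(\alpha,u')\qquad\text{for all }\alpha,\alpha',u,u'.\tag{3}$$

**Lemma 2.1** *Multiplying $\psi$ by positive functions of single variables does not change its strengths. The numbers $N(\psi,i)$ do not increase when we restrict the domain of a variable, merge states of a variable by summation, or sum out a variable other than $x_i$.*

**Proof.** Functions of single variables cancel in the definition. For the other claims, sum (3) with each of $\alpha,\alpha',u,u'$ running independently over a set of values. □

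We will also use the elementary bound

$$\frac{Kz}{1+Kz}-\frac z{1+z}=\frac{(K-1)z}{(1+z)(1+Kz)}\le\frac{K-1}{(1+\sqrt K)^2}=t\qquad(z>0).\tag{4}$$

In words, two probabilities differ by at most $t$ if their odds differ by a factor of at most $K(t)$.

## 3 Special case: binary variables

We first study a single factor on binary variables and ask how strongly one variable can be linked to all the others together. Section 4 reduces general alphabets to this case.

### 3.1 Total influence and mean deviation

Write $\operatorname{mad}(Y):=\mathbb E|Y-\mathbb EY|$ for the mean absolute deviation of a random variable, or of its law. If $X$ takes values in an interval of length $\ell$, subtracting the midpoint of that interval gives

$$\operatorname{Cov}(X,Y)\le\tfrac\ell2\operatorname{mad}(Y).\tag{5}$$

For $y\in\{0,1\}^n$ let $S:=y_1+\dots+y_n$. Define

$$\Lambda_n(t):=2\sup\big\{\operatorname{mad}_Q(S):\ Q\text{ a positive distribution on }\{0,1\}^n,\ N(Q)\le t\big\},$$

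with $\Lambda_0:=0$. Clearly $\Lambda_n(t)\le n$, and $\Lambda_n(t)$ is nondecreasing in $t$. It is also nondecreasing in $n$: append an independent bit and use Jensen's inequality. The next lemma shows that $\Lambda_n$ acts as an effective number of inputs.

**Lemma 3.1** *Let $P$ be a positive distribution of bits $y_0,y_1,\dots,y_n$ with $N(P)\le t$ and $N(P,0)\le t_0$. If $g:\{0,\dots,n\}\to\mathbb R$ has increments in $[0,1]$, then*

$$\mathbb E[g(S)\mid y_0=1]-\mathbb E[g(S)\mid y_0=0]\le t_0\Lambda_n(t).$$

**Proof.** Multiplying $P$ by a function of $y_0$ changes neither side, so assume $P(y_0=1)=\frac12$. The left-hand side is then $4\operatorname{Cov}(y_0,g(S))=4\operatorname{Cov}(\eta,g(S))$, where $\eta:=P(y_0=1\mid y_1,\dots,y_n)$. By (3) and (4), $\eta$ takes values in an interval of length $t_0$. By (5), the left-hand side is at most $2t_0\operatorname{mad}(g(S))$.

Let $\chi$ be the indicator of $g(S)>\mathbb Eg(S)$. Both $\chi$ and $S-g(S)$ are nondecreasing functions of $S$, so their covariance is nonnegative. Therefore

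$$\operatorname{mad}(g(S))=2\operatorname{Cov}(\chi,g(S))\le2\operatorname{Cov}(\chi,S)\le\operatorname{mad}(S).$$

The law of $(y_1,\dots,y_n)$ has strength at most $t$ by Lemma 2.1, so $2\operatorname{mad}(S)\le\Lambda_n(t)$. □

### 3.2 The extremal distributions

The definition of $\Lambda_n$ involves about $2^n$ parameters, but two of them suffice. For $z>0$ and real $\tau\in[0,n]$, consider the law

$$q_{z,\tau}(s)\propto\binom ns z^sK^{(s-\tau)_+},\qquad s=0,\dots,n,$$

where $x_+:=\max(x,0)$. This is the law of $S$ under the exchangeable distribution proportional to $z^SK^{(S-\tau)_+}$, whose strength is at most $t$.

**Lemma 3.2** $\ \Lambda_n(t)=2\sup_{z,\tau}\operatorname{mad}(q_{z,\tau})$.

**Proof.** We use a form of the cut criterion of Karlin and Novikoff [11]. Suppose that positive laws $q,q'$ on $\{0,\dots,n\}$ have the same mean $m$, and that $q'/q$ is first nonincreasing and then nondecreasing. Then $\operatorname{mad}(q)\le\operatorname{mad}(q')$. Indeed, the set $\{q'<q\}$ is an interval. By convexity there is an affine function $\ell$ with $|s-m|\le\ell(s)$ on that interval and $|s-m|\ge\ell(s)$ outside it. Hence

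$$\operatorname{mad}(q')-\operatorname{mad}(q)=\sum_s\big(q'(s)-q(s)\big)\big(|s-m|-\ell(s)\big)\ge0.$$

Now let $N(Q)\le t$. Let $z_j$ be the smallest value of the conditional odds of $y_j=1$ given the other bits, and write $Q(y)=w(y)\prod_jz_j^{y_j}$. By (3), changing one bit from 0 to 1 multiplies $w$ by a number in $[1,K]$. The law of $S$ under $Q$ is

$$q(s)=e_s(z_1,\dots,z_n)\,\bar w(s).$$

Here $e_s$ is the elementary symmetric polynomial, and $\bar w(s)$ is the conditional mean of $w$ given $S=s$ for independent bits with odds $z_j$.

For such bits, the conditional laws given $S=s$ and $S=s+1$ have a coupling with $y\le y'$. This is a case of Efron's theorem [12], and it follows by induction on $n$. The odds of $y_n=1$ given $S=s$ are $z_ne_{s-1}/e_s$, with the polynomials evaluated at $z_1,\dots,z_{n-1}$. These odds are nondecreasing in $s$ by Newton's inequalities, so we can arrange $y_n\le y'_n$. The sums of the remaining bits are then equal or consecutive, which completes the induction. In the coupling, $y$ and $y'$ differ in exactly one bit, so

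$$\bar w(s)\le\bar w(s+1)\le K\bar w(s).\tag{6}$$

Choose $z>0$ such that the law $q'(s)\propto\binom nsz^s\bar w(s)$ has the same mean as $q$. Newton's inequalities say that $e_s/\binom ns$ is log-concave in $s$. Thus $q'/q$ is log-convex, and the cut criterion gives $\operatorname{mad}(q)\le\operatorname{mad}(q')$.

By (6), the ratio $q_{z,\tau}/q'$ is nonincreasing for $s\le\lfloor\tau\rfloor$ and nondecreasing for $s\ge\lceil\tau\rceil$. In particular, the mean of $q'$ lies between those of $q_{z,n}$ and $q_{z,0}$. Choose $\tau$ so that $q_{z,\tau}$ and $q'$ have the same mean. The cut criterion then gives $\operatorname{mad}(q')\le\operatorname{mad}(q_{z,\tau})$. □

### 3.3 An explicit bound

Let $B$ be binomial with parameters $n$ and $p\in(0,1)$, and let $\pi$ be its mass function. Put $\bar p:=1-p$ and $m:=np$. Telescoping yields de Moivre's identity (see [13]):

$$\sum_{l>s}(l-m)\pi(l)=p(n-s)\pi(s)=\bar p(s+1)\pi(s+1).\tag{7}$$

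The largest of these sums is $\frac12\operatorname{mad}(B)$. Maximizing also over $p$, we obtain the constants

$$c_n:=\Lambda_n(0)=2\max_p\operatorname{mad}(B)=4\max_{1\le r\le n}\ r\binom nr\frac{r^r(n+1-r)^{n+1-r}}{(n+1)^{n+1}},\tag{8}$$

with $c_0:=0$. For example, $c_1=1$, $c_2=32/27$ and $c_3=3/2$. The Cauchy–Schwarz inequality gives $c_n\le\sqrt n$, and Stirling's formula gives $c_n\sim\sqrt{2n/\pi}$.

Dependence between the bits can increase the mean deviation. We bound the increase in terms of the total influence itself, using Stein's method for the binomial law [14].

**Theorem 3.1** *For $n\ge1$ and $t\in[0,1)$,*

$$\Lambda_n(t)\le c_n\big(1+t\Lambda_{n-1}(t)\big).\tag{9}$$

*Consequently, $\Gamma:=t\Lambda_n(t)$ satisfies $\Gamma/(1+\Gamma)\le c_nt$.*

**Proof.** By Lemma 3.2 it suffices to consider an exchangeable $Q$ with $N(Q)\le t$. Let $p$ be the common mean of its bits. Take $B$ as above and put $\delta:=\operatorname{mad}(B)\le c_n/2$. Define

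$$g(s):=\frac{\sum_{l>s}(|l-m|-\delta)\pi(l)}{\sum_{l>s}(l-m)\pi(l)},\qquad0\le s\le n-1.$$

By (7),

$$\bar p\,s\,g(s-1)-p(n-s)\,g(s)=|s-m|-\delta,\qquad0\le s\le n,\tag{10}$$

where terms with coefficient zero are omitted.

We bound the increments of $g$. Let $1\le s\le n-1$. If $s\ge m$, then $g(s)=1-\delta/(\mathbb E[B\mid B>s]-m)$, and (10) gives

$$\bar p\,s\,\big(g(s)-g(s-1)\big)=\delta\Big(1-\frac{s-m}{\mathbb E[B\mid B>s]-m}\Big)\in[0,\delta].$$

Both sums in the definition of $g$ vanish when taken over all $l$. So if $s\le m$, then $g(s-1)=-1+\delta/(m-\mathbb E[B\mid B<s])$, and (10) gives

$$p(n-s)\big(g(s)-g(s-1)\big)=\delta\Big(1-\frac{m-s}{m-\mathbb E[B\mid B<s]}\Big)\in[0,\delta].$$

In each case the coefficient on the left is at least $np\bar p$. Hence all increments of $g$ lie in $[0,\delta/(np\bar p)]$.

At $s=S$, the left-hand side of (10) equals $\sum_j(y_j-p)g(S-y_j)$. Taking expectations under $Q$,

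$$\operatorname{mad}_Q(S)-\delta=p\bar p\sum_{j=1}^n\Big(\mathbb E[g(S-y_j)\mid y_j=1]-\mathbb E[g(S-y_j)\mid y_j=0]\Big).$$

Apply Lemma 3.1 to each term, with $y_j$ in the role of $y_0$ and with $g$ rescaled. The right-hand side is at most $\delta\,t\Lambda_{n-1}(t)$, which proves (9). The last claim follows from $\Lambda_{n-1}\le\Lambda_n$. □

### 3.4 Large factors

When $t$ is of order $1/\sqrt n$, the bound (9) loses a constant factor. The correct constant is given by the positive increasing function

$$M(x):=\frac{H_1(x)}{H_0(x)},\qquad H_l(x):=\int_0^\infty y^le^{xy-y^2/2}\,dy.$$

**Lemma 3.3** *If $Z$ has a density on $\mathbb R$ proportional to $\exp(-z^2/2+\phi(z))$, where $\phi$ is $\gamma$-Lipschitz, then $\operatorname{mad}(Z)\le M(\gamma)$.*

**Proof.** Let $m:=\mathbb EZ$. Given $Z>m$, the density of $Z-m$ at $y>0$ is a nonincreasing function times $e^{(\gamma-m)y-y^2/2}$. Its mean is therefore at most $M(\gamma-m)$, and

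$$\tfrac12\operatorname{mad}(Z)=\mathbb E(Z-m)_+\le\mathbb P(Z>m)\,M(\gamma-m).$$

In the same way, $\frac12\operatorname{mad}(Z)\le\mathbb P(Z<m)\,M(\gamma+m)$. Together these give

$$\operatorname{mad}(Z)\cdot\frac12\Big(\frac1{M(\gamma-m)}+\frac1{M(\gamma+m)}\Big)\le1.$$

It remains to show that $1/M$ is convex.

Integration by parts gives $H_2=H_0+xH_1$, so $1/M=(\log H_1)'-x$. Thus $(1/M)''(x)$ is the third central moment $\mu_3$ of a variable $Y>0$ with density proportional to $ye^{xy-y^2/2}$. Let $\mu$ and $v$ be its mean and variance, and put

$$R(y):=(y-\mu)^2-\frac{\mu_3}v(y-\mu)-v,\qquad h(y):=y-x-\frac1y.$$

The polynomial $R$ is orthogonal to all affine functions under the law of $Y$, so it has two distinct positive roots. Let $\ell$ be the affine function that agrees with $h$ at these roots. Since $h$ is concave, $(h-\ell)R\le0$ on $(0,\infty)$. The density of $Y$ vanishes at 0 and has logarithmic derivative $-h$, so integration by parts yields

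$$-\mu_3/v=\mathbb ER'(Y)=\mathbb E[h(Y)R(Y)]=\mathbb E[(h-\ell)(Y)R(Y)]\le0.$$

Hence $\mu_3\ge0$. □

**Theorem 3.2** *If $t_n\sqrt n\to\gamma<\infty$, then $\limsup_n\Lambda_n(t_n)/\sqrt n\le M(\gamma)$.*

**Proof.** Choose $z_n,\tau_n$ that attain the supremum in Lemma 3.2 up to $o(\sqrt n)$. Write $K=K(t_n)$. The law $q_{z_n,\tau_n}$ is the binomial law with odds $p_n/\bar p_n=z_n\sqrt K$, reweighted by $K^{|S-\tau_n|/2}$.

Put $Y_n:=2(S-np_n)/\sqrt n$, so that $2\operatorname{mad}(S)/\sqrt n=\operatorname{mad}(Y_n)$. The weight is proportional to $e^{\phi_n(Y_n)}$, where $\phi_n(0)=0$ and $\phi_n$ has Lipschitz constant $\frac14\sqrt n\log K\to\gamma$.

Every subsequence has a further subsequence along which $4p_n\bar p_n\to\sigma^2\in[0,1]$ and $\phi_n$ converges locally uniformly to a $\gamma$-Lipschitz function $\phi$. Under the binomial law, $Y_n$ converges in distribution to $\mathcal N(0,\sigma^2)$. Hoeffding's bound $\mathbb Ee^{\theta Y_n}\le e^{\theta^2/2}$ provides uniform integrability. Hence the normalizing constant, the mean and the mean deviation of the reweighted law all converge.

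The limit of $\operatorname{mad}(Y_n)$ is $\sigma\operatorname{mad}(Z)$, where $Z$ has density proportional to $\exp(-z^2/2+\phi(\sigma z))$. As $0\le\sigma\le1$, Lemma 3.3 bounds this by $M(\gamma)$. □

## 4 General case

We return to arbitrary factor graphs and alphabets. As in [1], we bound the derivative of (1), and we measure each log-message by its oscillation $\operatorname{osc}(v):=\max v-\min v$. The new step is to bound the entries in a row of the derivative jointly.

### 4.1 Reduction to binary variables

For $i\in I$, let $\mathcal C_{I\to i}$ be the polytope of vectors $a\in\mathbb R^{I\setminus i}$ that satisfy

$$0\le a_j\le N(\psi^I,i,j)\qquad\text{for all }j\in I\setminus i,\tag{11}$$

$$\sum_{j\in U}a_j\le N(\psi^I,i)\,\Lambda_{|U|}\big(N(\psi^I)\big)\qquad\text{for all }U\subseteq I\setminus i.\tag{12}$$

**Lemma 4.1** *Fix any messages $\lambda$, any $i\in I$ and any $\alpha\ne\alpha'$ in $\mathcal X_i$. For $j\in I\setminus i$, let $a_j$ be the total variation distance between $b_I(x_j\mid x_i=\alpha)$ and $b_I(x_j\mid x_i=\alpha')$. Then $a\in\mathcal C_{I\to i}$.*

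**Proof.** The belief $b_I$ has the same strengths as $\psi^I$. For each $j$ choose a nonempty proper subset $\mathcal Y_j\subset\mathcal X_j$ with

$$a_j=b_I(x_j\in\mathcal Y_j\mid\alpha)-b_I(x_j\in\mathcal Y_j\mid\alpha').$$

The bound (11) is the estimate of [1]. To verify it, note that $b_I$ satisfies the inequality in (3) with $K=K(N(\psi^I,i,j))$ whenever $u_j\in\mathcal Y_j$ and $u'_j\notin\mathcal Y_j$. Sum over all such $u,u'$ and apply (4).

For (12), condition $b_I$ on $x_i\in\{\alpha,\alpha'\}$. Let $P$ be the resulting law of the bits $y_0:=\mathbf 1_{\{\alpha\}}(x_i)$ and $y_j:=\mathbf 1_{\mathcal Y_j}(x_j)$, $j\in U$. Lemma 2.1 gives $N(P)\le N(\psi^I)$ and $N(P,0)\le N(\psi^I,i)$. Now apply Lemma 3.1 with $g(s)=s$. □

### 4.2 Constructing a norm

Let $\mathcal A$ be the compact family of matrices

$$A_{I\to i,J\to j}=\mathbf 1_{N_j\setminus I}(J)\,\mathbf 1_{I\setminus i}(j)\,a^{I\to i}_j,\qquad a^{I\to i}\in\mathcal C_{I\to i},$$

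and put $\rho_*:=\max_{A\in\mathcal A}\rho(A)$. The rows of $A$ can be chosen independently of each other. The following property of such families is known [15, 16], and we include its short proof. Inequalities between vectors are entrywise.

**Lemma 4.2** *For each $\kappa>\rho_*$ there is a positive vector $w$ with $Aw\le\kappa w$ for all $A\in\mathcal A$. Conversely, the existence of such a vector implies $\rho_*\le\kappa$.*

**Proof.** For $A\in\mathcal A$, the matrix $(\kappa-A)^{-1}=\sum_{l\ge0}\kappa^{-l-1}A^l$ is nonnegative and has a positive diagonal. Put $w_A:=(\kappa-A)^{-1}\mathbf 1$. Choose $A^*$ to maximize the sum of the entries of $w_A$, and let $w:=w_{A^*}$.

Suppose that replacing one row of $A^*$ by another admissible row increases the corresponding entry of $A^*w$. The new matrix $A'$ satisfies $(\kappa-A')w\le\mathbf 1$, strictly in that entry. Then $w\le w_{A'}$, again strictly in that entry, which contradicts the choice of $A^*$. Hence $Aw\le A^*w\le\kappa w$ for all $A\in\mathcal A$.

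Conversely, $Aw\le\kappa w$ bounds the operator norm of $A$ by $\kappa$ in the maximum norm with weights $w$. □

Given such a $w$, we use the norm

$$\|v\|:=\max_{I\to i}\frac{\operatorname{osc}(v^{I\to i})}{w_{I\to i}}$$

on the finite-dimensional space of log-messages modulo constants.

### 4.3 Application to LBP updates

**Theorem 4.1** *If $\rho_*<1$, then LBP has exactly one fixed point and converges to it from all initial messages. For every $\kappa\in(\rho_*,1)$, the error after $l$ parallel updates is $O(\kappa^l)$. Convergence also holds for every schedule that updates each message infinitely often.*

**Proof.** Fix $\kappa\in(\rho_*,1)$ and take $w$ from Lemma 4.2. Differentiating (1) in a direction $v$ gives

$$\big(f'(\lambda)v\big)^{I\to i}(\alpha)=\sum_{j\in I\setminus i}\ \sum_{J\in N_j\setminus I}\mathbb E_{b_I}\big[v^{J\to j}(x_j)\mid x_i=\alpha\big].$$

With $a$ as in Lemma 4.1, the values at $\alpha$ and $\alpha'$ differ by at most

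$$\sum_{j\in I\setminus i}a_j\sum_{J\in N_j\setminus I}\operatorname{osc}(v^{J\to j})\le\|v\|\sum_{j\in I\setminus i}a_j\sum_{J\in N_j\setminus I}w_{J\to j}\le\kappa\,w_{I\to i}\|v\|.$$

Thus $\|f'(\lambda)v\|\le\kappa\|v\|$ for every $\lambda$. Integrating along segments shows that $f$ is a contraction with constant $\kappa$. Banach's fixed point theorem gives the first two claims.

The last claim follows by the usual argument for maximum norms [17]. Suppose the distance to the fixed point is at most $D$. An update brings the updated messages within weighted distance $\kappa D$ and leaves the others unchanged. So the distance never increases, and it is at most $\kappa D$ once every message has been updated. □

By (11), every $A\in\mathcal A$ satisfies $0\le A\le A^{\rm MK}$. Hence $\rho_*\le\rho(A^{\rm MK})$, and Theorem 4.1 contains Theorem 4.2 of [1]. Both conditions depend only on the graph and the numbers $N(\psi^I,i,j)$. In (12) one may replace $\Lambda$ by any upper bound, such as the one obtained by iterating (9).

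Particular choices of $w$ give conditions that can be checked locally. Put

$$\Gamma_I:=N(\psi^I)\,\Lambda_{|I|-1}\big(N(\psi^I)\big).$$

**Corollary 4.1** *Each of the following conditions implies $\rho_*<1$, and hence the conclusions of Theorem 4.1:*

$$\max_{I:\,|I|\ge2}\ \max_{j\in I}\sum_{J\in N_j\setminus I}\Gamma_J<1,\tag{13}$$

$$\max_{j\in V}\sum_{I\in N_j}c_{|I|-1}\,N(\psi^I)<1.\tag{14}$$

**Proof.** We take weights $w_{I\to i}=w_I>0$ that depend only on the factor. Rows with $|I|=1$ vanish. For the other rows, (12) gives

$$(Aw)_{I\to i}\le\Gamma_I\max_{j\in I}\sum_{J\in N_j\setminus I}w_J.$$

By Lemma 4.2 it suffices to make the right-hand side smaller than $w_I$.

Under (13), take $w_I:=\Gamma_I+\varepsilon$ with $\varepsilon>0$ small. The right-hand side is then at most $\Gamma_I$.

Under (14), take $w_I:=\Gamma_I/(1+\Gamma_I)+\varepsilon$. By Theorem 3.1, $\sum_{J\in N_j}w_J\le1$ for all $j$ if $\varepsilon$ is small. The right-hand side is then at most $\Gamma_I(1-w_I)\le\Gamma_I/(1+\Gamma_I)<w_I$. □

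## 5 Sharpness

Let $d,k\ge2$. Consider all models in which every factor has at most $k$ variables and strength at most $t$, and every variable lies in at most $d$ factors besides its local evidence. Let $t_*(d,k)$ be the supremum of those $t\in[0,1)$ for which, on all these models, LBP converges to a unique fixed point from all initial messages. This is the best threshold that any condition in terms of $d$, $k$ and $t$ can reach. Condition (13) certifies the threshold

$$t_{\rm suf}(d,k):=\sup\{t\in[0,1):(d-1)\,t\Lambda_{k-1}(t)<1\}.$$

### 5.1 A family of factors

Put $n:=k-1$ and fix an integer $1\le r\le n$. On bits $y_0,\dots,y_n$ consider the symmetric factor

$$\psi(y):=K^{(y_0+\dots+y_n-r)_+}.\tag{15}$$

Changing one bit from 0 to 1 multiplies $\psi$ by $K$ if the other bits sum to at least $r$, and by 1 otherwise. Hence $N(\psi,i,j)=t$ for all $i\ne j$.

If all incoming variable-to-factor messages have log-odds $h$, then all outgoing messages have log-odds

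$$\nu(h):=\log\frac{Z_1(h)}{Z_0(h)}\in[0,\log K],\qquad Z_\alpha(h):=\sum_{s=0}^n\binom nse^{hs}K^{(s+\alpha-r)_+}.$$

**Lemma 5.1** *(a) For all $n\ge1$ and $t\in[0,1)$ there are $r$ and $h$ with $\nu'(h)\ge c_nt$.*

*(b) If $n\to\infty$ and $t\sqrt n\to\gamma$, then $\nu'(h)\to\gamma M(\gamma)$ for $r=\lceil n/2\rceil$ and $h=-\frac12\log K$.*

**Proof.** For $\alpha\in\{0,1\}$, let $P_\alpha$ be the law of $S$ whose weights are the terms of $Z_\alpha(h)$. Then $\nu'(h)=\mathbb E_{P_1}S-\mathbb E_{P_0}S$.

For a binomial variable $B$ with $n$ trials and odds $z$, put $m_+(z):=\mathbb E[B\mid B\ge r]$ and $m_-(z):=\mathbb E[B\mid B<r]$. Both are nondecreasing in $z$. Under both $P_0$ and $P_1$, the conditional mean of $S$ is $m_+(Ke^h)$ given $S\ge r$, and $m_-(e^h)$ given $S<r$.

The odds $o_\alpha$ of the event $S\ge r$ under $P_\alpha$ satisfy $o_1=Ko_0$. Put $o:=\sqrt{o_0o_1}$ and use $\sqrt K=(1+t)/(1-t)$ to compute $P_1(S\ge r)-P_0(S\ge r)$. This gives

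$$\nu'(h)=\frac{4t\,o}{(1+o)^2-t^2(1-o)^2}\,\big(m_+(Ke^h)-m_-(e^h)\big).\tag{16}$$

(a) By (7) and (8) we can choose $z$ and $r$ so that $4\operatorname{Cov}(\mathbf 1_{B\ge r},B)=c_n$. Let $o_B$ be the odds of $B\ge r$. At $e^h=z$ we have $o\ge o_0\ge o_B$. At $e^h=z/K$, the weights of $P_1$ are proportional to $\binom nsz^sK^{(r-1-s)_+}$, so $o\le o_1\le o_B$. Hence $o=o_B$ for some $h$ with $e^h\le z\le Ke^h$. For this $h$, (16) gives

$$\nu'(h)\ge4t\,\mathbb P(B\ge r)\,\mathbb P(B<r)\big(m_+(z)-m_-(z)\big)=4t\operatorname{Cov}(\mathbf 1_{B\ge r},B)=c_nt.$$

(b) Here $P_\alpha$ is the fair binomial law reweighted by $K^{|S+\alpha-r|/2}$. As in the proof of Theorem 3.2, the variable $(2S-n)/\sqrt n$ is uniformly integrable under $P_\alpha$, and its law converges to the density proportional to $e^{\gamma|y|-y^2/2}$. Hence $o\to1$ and $\big(m_+(Ke^h)-m_-(e^h)\big)/\sqrt n\to M(\gamma)$. Now use (16). □

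### 5.2 The critical strength

**Theorem 5.1** *For all $d,k\ge2$,*

$$\frac1{d\,c_{k-1}}\le t_{\rm suf}(d,k)\le t_*(d,k)\le\frac1{(d-1)\,c_{k-1}}.\tag{17}$$

*For fixed $d$, let $\gamma_d$ be the positive solution of $(d-1)\gamma M(\gamma)=1$. Then*

$$\lim_{k\to\infty}\sqrt k\,t_{\rm suf}(d,k)=\lim_{k\to\infty}\sqrt k\,t_*(d,k)=\gamma_d.\tag{18}$$

*Consequently $t_{\rm suf}/t_*\to1$ as $d+k\to\infty$. Moreover, none of the constants $c_{k-1}$ in (14) can be decreased.*

**Proof.** If $c_{k-1}t<1/d$, then Theorem 3.1 gives $t\Lambda_{k-1}(t)<1/(d-1)$. This is the first inequality in (17). The second follows from (13) and the monotonicity of $\Lambda$.

Suppose that $(d-1)\nu'(h_0)>1$ for some $r$ and $h_0$. Take any factor graph in which all factors have $k$ variables and all variables lie in $d$ factors. An example is the grid $\{1,\dots,k\}^d$ with its axis-parallel lines as factors. Use (15) for every factor, and add local evidence $e^{\theta y_j}$ with $\theta:=h_0-(d-1)\nu(h_0)$.

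Each solution of $h=\theta+(d-1)\nu(h)$ gives a fixed point of LBP, and distinct solutions give distinct fixed points. The right-hand side is bounded and continuous, and it crosses the diagonal at $h_0$ with slope greater than 1. So there is a further solution on each side of $h_0$. LBP therefore has at least three fixed points, and $t_*\le t$. With Lemma 5.1(a), this proves the last inequality in (17).

Now let $t=\gamma/\sqrt k$. If $\gamma<\gamma_d$, Theorem 3.2 gives $t\le t_{\rm suf}$ for large $k$. If $\gamma>\gamma_d$, Lemma 5.1(b) and the construction above give $t_*\le t$ for large $k$. This proves (18).

By (17), $t_{\rm suf}/t_*\ge1-1/d$ uniformly in $k$. Together with (18), this gives the limit of the ratio. Finally, let $0<c'<c_{k-1}$. For large $d$ there is a $t<1$ with $d\,c't<1<(d-1)c_{k-1}t$. The model above then satisfies (14) with $c'$ in place of $c_{k-1}$, and it has several fixed points. □

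## 6 Discussion and conclusions

### 6.1 Comparison with other work

The closest earlier result is the spectral radius condition of Mooij and Kappen [1, 2]. From their work we have taken the strengths, the contraction argument modulo constants and the bound (11). On the models of Section 5, $\rho(A^{\rm MK})=(d-1)(k-1)t$. Our threshold is strictly larger for all $k\ge3$ and $d\ge2$. Indeed, (9) gives $\Lambda_n(t)\le c_n(1+(n-1)t)$, and for $n\ge2$ this is less than $n$ on a neighbourhood of $[0,1/n]$. For large $d$ and $k$ the ratio of the two thresholds is about $\sqrt{\pi k/2}$. The table gives rounded values for $d=5$.

| $k$ | Threshold of [1] | Convergence below $1/(d\,c_{k-1})$ | Failure possible above $1/((d-1)c_{k-1})$ |
|---|---|---|---|
| 3 | 0.125 | 0.169 | 0.211 |
| 4 | 0.083 | 0.133 | 0.167 |
| 10 | 0.028 | 0.081 | 0.102 |
| 100 | 0.0025 | 0.025 | 0.031 |

Better worst-case bounds on the individual entries of (2) could not produce this gain. If strong messages freeze all but two bits of (15), with $r-1$ of the frozen bits equal to 1, then the pair potential $K^{y_iy_j}$ remains. Each single influence can therefore come arbitrarily close to $t$.

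The journal version [2] also treats factors with zeros, and it uses local evidence for binary pairwise models. These refinements are separate from ours and do not affect the examples above. The results of Tatikonda and Jordan [3], Ihler, Fisher and Willsky [4], Shi, Schonfeld and Tuninetti [5] and Koehler [6] are stated for pairwise models. Heskes [7] and Watanabe and Fukumizu [8] allow larger factors, but their conditions concern uniqueness of the fixed point rather than global convergence.

The scale $1/(d\sqrt k)$ appears in Barvinok's work on complex zeros of partition functions [9, 10]. In [9] he shows that the partition function does not vanish if the log-factors have Lipschitz constant $L\le1/(3d\sqrt{k-1})$ in the Hamming metric. He also shows that this is optimal up to a constant, using a piecewise linear function of a sum of spins, as we do in (15). That theorem makes no statement about LBP. A real $L$-Lipschitz log-factor has strength at most $\tanh(L/2)$, so (14) gives convergence of LBP for $L\le2/(d\,c_{k-1})$.

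For independent fair bits, the constant $\sqrt{2n/\pi}$ is familiar from the fact that the majority function maximizes the sum of the linear Fourier coefficients [18]. Section 3 extends that estimate to biased and dependent bits of bounded strength.

### 6.2 Open questions

We have not determined $t_*(d,k)$ exactly for fixed $d$ and $k\ge3$. For even $k$ we conjecture that the worst factor is (15) with $r=k/2$. In terms of spins $x_i=\pm1$, and up to local evidence, this is $\exp(\operatorname{artanh}(t)\,|\sum_ix_i|)$.

Our conditions hold uniformly in the local evidence. Strong evidence makes the bits in Section 3 biased and should reduce their mean deviation, so sharper conditions are likely in that case. It would also be useful to have a version of (12) for factors with zeros, for which our estimate gives no gain.

## References

[1] J. M. Mooij and H. J. Kappen. Sufficient conditions for convergence of Loopy Belief Propagation. *UAI*, 2005. arXiv:1207.1405.

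[2] J. M. Mooij and H. J. Kappen. Sufficient conditions for convergence of the Sum-Product Algorithm. *IEEE Trans. Inform. Theory* 53, 2007. arXiv:cs/0504030.

[3] S. C. Tatikonda and M. I. Jordan. Loopy belief propagation and Gibbs measures. *UAI*, 2002.

[4] A. T. Ihler, J. W. Fisher III and A. S. Willsky. Loopy belief propagation: convergence and effects of message errors. *J. Mach. Learn. Res.* 6, 2005.

[5] X. Shi, D. Schonfeld and D. Tuninetti. Message error analysis of loopy belief propagation for the sum-product algorithm. arXiv:1009.2305.

[6] F. Koehler. Fast convergence of belief propagation to global optima: beyond correlation decay. *NeurIPS*, 2019.

[7] T. Heskes. On the uniqueness of loopy belief propagation fixed points. *Neural Computation* 16, 2004.

[8] Y. Watanabe and K. Fukumizu. Loopy belief propagation, Bethe free energy and graph zeta function. arXiv:1103.0605.

[9] A. Barvinok. On the zeros of partition functions with multi-spin interactions. arXiv:2406.04179.

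[10] A. Barvinok. On the dependence of the zero-free region of a partition function on the external field. arXiv:2608.03687.

[11] S. Karlin and A. Novikoff. Generalized convex inequalities. *Pacific J. Math.* 13, 1963.

[12] B. Efron. Increasing properties of Pólya frequency functions. *Ann. Math. Statist.* 36, 1965.

[13] P. Diaconis and S. Zabell. Closed form summation for classical distributions: variations on a theme of de Moivre. *Statist. Sci.* 6, 1991.

[14] W. Ehm. Binomial approximation to the Poisson binomial distribution. *Statist. Probab. Lett.* 11, 1991.

[15] V. D. Blondel and Yu. Nesterov. Polynomial-time computation of the joint spectral radius for some sets of nonnegative matrices. *SIAM J. Matrix Anal. Appl.* 31, 2009.

[16] V. Yu. Protasov. Spectral simplex method. *Math. Program.* 156, 2016.

[17] D. P. Bertsekas and J. N. Tsitsiklis. *Parallel and Distributed Computation: Numerical Methods.* Prentice Hall, 1989.

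[18] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.
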